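# A Short Proof that Parzen Window Scores Select the Maximal Margin Hyperplane

Claude

*Autonomous unpublished manuscript*

## Abstract

Tong and Koller score a separating hyperplane by how far it departs from the Bayes optimal decision boundary of a Gaussian Parzen window estimate. They proved that, as the smoothing parameter tends to zero, a hyperplane has the best score exactly when it has maximal margin. Most of their proof is spent tracking cancellation between kernels of opposite classes. We give a short proof that avoids this analysis: a classifier with a larger margin itself certifies that the dominant kernels cannot cancel. The argument applies to any two continuous classifiers that fit the training data. Linearity is needed only for the uniqueness of the maximal margin hyperplane.

## 1 Introduction

Maximizing the margin is usually justified by bounds on the risk [6]. Tong and Koller [4] gave a different justification, based on density estimation. They estimate each class density with Gaussian kernels of width $\sigma$ and weight it by the class prior. The *score* of a hyperplane is then the largest difference between the two weighted densities along it. Their main result [4, Theorem 7.5] is that a separating hyperplane has the lowest score in the limit $\sigma\to0^+$ if and only if its margin is maximal.

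The intuition, which is theirs, is that a sum of narrow Gaussians is dominated by the nearest training point. The difficulty is that the sum has signs, so the nearest point can be cancelled by a point of the other class. The proof in [4] locates the first term that survives, using unbalanced distances, critical points and a uniform convergence argument. It takes thirteen lemmas and two corollaries. We know of no other proof of this theorem.

Later work obtained the maximal margin hyperplane from other criteria. Tong and Koller [5] used the estimated probability of misclassification. Pavlidis, Hofmeyr and Tasoulis [3, Section 3] used the integral of the estimated density over the hyperplane. They compare an upper bound for one hyperplane with a lower bound for a hyperplane of smaller margin, and we follow the same plan. However, both of these criteria are sums of positive terms, so the problem of cancellation does not arise for them.

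We keep the original score and remove the cancellation with one observation. If some classifier has margin $\gamma$, then all training points at distance less than $\gamma$ from any given point belong to the same class. This gives the lower bound we need in a few lines.

## 2 The Setting

The feature space $X\subseteq\mathbb R^D$ is a hyper-rectangle, that is, a product of closed intervals. We allow the intervals to be unbounded. The training points $\mathbf x_1,\dots,\mathbf x_n\in X$ have labels $y_i=+1$ for class $C_1$ and $y_i=-1$ for class $C_0$. Both classes occur, and they are linearly separable.

Write $K_\sigma(r)=e^{-r^2/2\sigma^2}$. With Parzen window densities and empirical class priors, Bayes' rule gives

$$p(\mathbf x)\bigl(P_\sigma(C_1|\mathbf x)-P_\sigma(C_0|\mathbf x)\bigr)=\frac{N_\sigma}{n}\sum_{i=1}^n y_iK_\sigma(\|\mathbf x-\mathbf x_i\|),$$

where $N_\sigma$ is the normalizing constant of the kernel. The theorem concerns only ratios of scores, so we drop the factor $N_\sigma/n$.

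**Definition 2.1** *Let $H$ be the set of continuous $h:X\to\mathbb R$ with $y_ih(\mathbf x_i)>0$ for all $i$. For $h\in H$, let $Z_h=\{\mathbf x\in X\mid h(\mathbf x)=0\}$ be its decision boundary, and put*

$$score_\sigma(h)=\sup_{\mathbf z\in Z_h}\Bigl|\sum_{i=1}^n y_iK_\sigma(\|\mathbf z-\mathbf x_i\|)\Bigr|,\qquad margin(h)=\min_i\min_{\mathbf z\in Z_h}\|\mathbf z-\mathbf x_i\|. \tag{1}$$

The set $Z_h$ is closed and non-empty and contains no training point. Hence the margin is attained and positive.

**Definition 2.2** *Let $H_p$ consist of those $h\in H$ for which $Z_h$ is the intersection of $X$ with a hyperplane.*

Since $X$ is convex, such an $h$ has constant sign on each side of its hyperplane, so the hyperplane separates the classes. Score and margin depend only on $Z_h$. We may therefore take every $h\in H_p$ in the form $h(\mathbf x)=\mathbf w\cdot\mathbf x+b$ with $\|\mathbf w\|=1$.¹

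Definition 6.2 of [4] identifies the distance in (1) with the usual formula:

$$margin(h)=\min_i\,y_ih(\mathbf x_i)\qquad\text{for all }h\in H_p. \tag{2}$$

We adopt the same identification in Section 5. It is valid when $X$ contains the feet of the relevant perpendiculars, as it does when $X=\mathbb R^D$ or $X$ is a large enough box around the data. Section 6 deals with all remaining boxes.

¹ In [4], $Z_h$ must also be a continuous image of $[0,1]^{D-1}$. For a hyperplane in a bounded $X$ this is automatic: take a $(D-1)$-dimensional cube containing the compact convex set $Z_h$, and send each of its points to the nearest point of $Z_h$.

## 3 Proof Outline

The proof has two steps.

1. If one hypothesis has a larger margin than another, its score is negligible in comparison as $\sigma\to0^+$.
2. Only one hyperplane can have maximal margin, so there are no ties to resolve.

## 4 Why does a larger margin give a smaller score?

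**Lemma 4.1** *Let $g,h\in H$ with $a=margin(h)<margin(g)=\gamma$. Then for every $\sigma>0$,*

$$score_\sigma(g)\le nK_\sigma(\gamma),\qquad score_\sigma(h)\ge K_\sigma(a)-nK_\sigma(\gamma). \tag{3}$$

*Consequently $score_\sigma(h)>0$ for all small $\sigma$, and $score_\sigma(g)/score_\sigma(h)\to0$ as $\sigma\to0^+$.*

**Proof.** Every point of $Z_g$ is at distance at least $\gamma$ from every training point. This gives the first bound.

For the second, choose $\mathbf u\in Z_h$ at distance $a$ from a training point, and consider the sum in (1) at $\mathbf z=\mathbf u$. If $\|\mathbf u-\mathbf x_i\|<\gamma$, then the segment from $\mathbf x_i$ to $\mathbf u$ lies in $X$ and misses $Z_g$, so $y_i$ is the sign of $g(\mathbf u)$. The terms with $\|\mathbf u-\mathbf x_i\|<\gamma$ therefore all have the same sign, and one of them has absolute value $K_\sigma(a)$. Each remaining term has absolute value at most $K_\sigma(\gamma)$. This proves (3).

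The last assertions follow because $K_\sigma(\gamma)/K_\sigma(a)=e^{-(\gamma^2-a^2)/2\sigma^2}\to0$. □

The kernels may well cancel along $Z_g$, even completely. This does no harm, since we need only an upper bound there.

## 5 Maximum margin hyperplanes

The next lemma is classical [6, Chapter 10]. We include the standard averaging argument.

**Lemma 5.1** *If $g,g'\in H_p$ both have maximal margin, then $Z_g=Z_{g'}$.*

**Proof.** Let $\gamma$ be the maximal margin, let $\mathbf w,\mathbf w'$ be the unit normals, and put $\mathbf v=(\mathbf w+\mathbf w')/2$. The function $(g+g')/2$ separates the classes, so $\mathbf v\ne\mathbf 0$ and $(g+g')/(2\|\mathbf v\|)\in H_p$. Its margin is at most $\gamma$, so by (2) some $i$ satisfies

$$\gamma\le\frac{y_ig(\mathbf x_i)+y_ig'(\mathbf x_i)}{2}\le\gamma\|\mathbf v\|\le\gamma .$$

Equality holds throughout. Thus $\|\mathbf v\|=1$, which forces $\mathbf w=\mathbf w'$. Also $y_ig(\mathbf x_i)=y_ig'(\mathbf x_i)=\gamma$, so the constant terms agree. □

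The theorem of Tong and Koller now follows.

**Theorem 5.2** *For $h^*\in H_p$, the following are equivalent, where $0/0$ is read as $1$ and $c/0$ as $\infty$ for $c>0$:*

- *For every $h\in H_p$, the ratio $score_\sigma(h^*)/score_\sigma(h)$ tends to a limit $l\in[0,1]$ as $\sigma\to0^+$.*
- *The margin of $h^*$ is maximal in $H_p$.*

**Proof.** "$\Rightarrow$" If some $h\in H_p$ had a larger margin than $h^*$, the ratio would tend to $\infty$ by Lemma 4.1.

"$\Leftarrow$" Let $h\in H_p$. If $margin(h)<margin(h^*)$, the ratio tends to $0$ by Lemma 4.1. Otherwise $Z_h=Z_{h^*}$ by Lemma 5.1, and the ratio equals $1$ for every $\sigma$. □

## 6 What if the box is tight?

The proof in the setting of [4] is now complete. This section concerns a case that [4] passes over. If $X$ fits closely around the data, the foot of a perpendicular can fall outside $X$, and the two sides of (2) can differ. We must then choose which side to call the margin. With the right-hand side, the theorem is false.

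**Example 6.1** Let $X=[0,1]^2$, with $(0,0)$ in $C_0$ and $(1,0),(0,1)$ in $C_1$. Let $h^*$ be the line through $(\frac12,0)$ and $(0,\frac12)$. For $h^*$, both sides of (2) equal $1/(2\sqrt2)$. No separating line has a larger right-hand side, because it must separate $(0,0)$ from the midpoint $(\frac12,\frac12)$ of the other two points. But the line $h$ through $(\frac35,0)$ and $(0,\frac35)$ has $margin(h)=\frac25>1/(2\sqrt2)$ in the sense of (1). By Lemma 4.1, $score_\sigma(h^*)/score_\sigma(h)\to\infty$.

With the margin defined by (1), Theorem 5.2 holds in every hyper-rectangle. We used (2) only in Lemma 5.1, so it is enough to prove the following.

**Lemma 6.2** *Lemma 5.1 holds without assuming (2).*

**Proof.** Delete any coordinate that is constant on $X$, so that the $k$th interval has endpoints $L_k<U_k$. Let $\gamma,\mathbf w,\mathbf w'$ be as before. On the compact convex set $B_i=\{\mathbf x\in X\mid\|\mathbf x-\mathbf x_i\|\le\gamma\}$ we have $y_ig\ge0$ and $y_ig'\ge0$.

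The convex hulls of $\bigcup_{y_i=1}B_i$ and $\bigcup_{y_j=-1}B_j$ must meet, since otherwise a hyperplane strictly separating them would have margin greater than $\gamma$. (Compare [1] for the case $X=\mathbb R^D$.) Hence

$$\sum_{i\in P}\alpha_i\mathbf u_i=\sum_{j\in Q}\alpha_j\mathbf u_j, \tag{4}$$

where $P$ and $Q$ are sets of indices from $C_1$ and $C_0$ respectively, each $\mathbf u_i$ lies in $B_i$, and the weights on each side are positive and sum to $1$. Applying $g$ and $g'$ to (4) shows that both vanish at $\mathbf u_i$ for every $i\in P\cup Q$. Thus $\mathbf u_i$ is the point nearest to $\mathbf x_i$ in both $Z_g$ and $Z_{g'}$.

Such nearest points have a known form [2, Section 4]. The constraints defining $Z_g$ are affine, so there is a Lagrange multiplier $t_i$ for which $\mathbf u_i$ minimizes $\frac12\|\mathbf x-\mathbf x_i\|^2+t_iy_ig(\mathbf x)$ over $X$. Comparison with $\mathbf x=\mathbf x_i$ shows that $t_i>0$. Completing the square, and doing the same for $g'$, we get

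$$\mathbf u_i=\mathrm{clip}(\mathbf x_i-t_iy_i\mathbf w)=\mathrm{clip}(\mathbf x_i-t_i'y_i\mathbf w'),\qquad t_i,t_i'>0, \tag{5}$$

where clip moves each coordinate to the nearest point of its interval.

Put $s_i=t_i/t_i'$. We claim that for $i\in P$, $j\in Q$ and any coordinate $k$,

$$w_k\ne0\ \text{ and }\ w_ku_{ik}\ge w_ku_{jk}\quad\Longrightarrow\quad w_k'=s_iw_k=s_jw_k. \tag{6}$$

By reflection we may suppose $w_k>0$. Then (5) gives $u_{ik}<U_k$ and $u_{jk}>L_k$, so $L_k<u_{jk}\le u_{ik}<U_k$. Neither value has been clipped in either expression in (5), and (6) follows. The same conclusion holds if $w'_k$ replaces $w_k$ in the hypothesis.

For each pair $(i,j)\in P\times Q$, some $k$ satisfies the hypothesis of (6), because $\mathbf w\cdot\mathbf u_i=\mathbf w\cdot\mathbf u_j$. So all the $s_i$ have a common value $s$. For each $k$ with $w_k\ne0$, some pair satisfies the hypothesis by (4), and likewise for each $k$ with $w_k'\ne0$. So $\mathbf w'=s\mathbf w$. The two hyperplanes are parallel and share the points $\mathbf u_i$, and hence coincide. □

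## 7 Conclusions and Future Work

The theorem of Tong and Koller follows from two elementary bounds and the uniqueness of the maximal margin hyperplane. We never need to find the asymptotic size of a score, or the place on the boundary where it is attained.

The bounds also apply beyond hyperplanes and at positive $\sigma$, two directions raised in [4]. If $g,h\in H$ and $score_\sigma(h)\le score_\sigma(g)$, then (3) gives

$$margin(h)^2\ \ge\ margin(g)^2-2\sigma^2\ln(2n).$$

In any subclass of $H$, a hypothesis of lowest score therefore has nearly maximal margin when $\sigma$ is small. In a nonlinear subclass, several different boundaries may share the maximal margin. Our argument does not say which of them the score prefers, and the finer analysis of [4] may be useful for that question.
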